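# Simplicial Vertices and the Recognition of Graphs with Convex-QP Stability Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cardoso and Luz embedded the Motzkin-Straus program in a family of quadratic programs $(P_G(\tau))$, $\tau>0$, whose optimal values bound the stability number from above. They proved that, for $(C_4,P_5)$-free and $(\text{claw},P_5)$-free graphs, one can decide in polynomial time whether the best convex bound of the family is attained. We give a short, self-contained proof of this theorem. In a connected graph of either class, a stable set containing at least two neighbors of every outside vertex is either a pair or the set of all simplicial vertices. Recognition therefore reduces to inspecting an explicit list of sets, and no quadratic program is solved. We also give brief proofs of the basic properties of the family, including the condition for the absence of spurious optimal solutions. For the same two classes, the recognition is extended to the nonconvex programs.

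**Keywords:** Stable sets (05C69); Programming involving graphs (90C35).

## 1. Introduction

Let $G=(V(G),E(G))$ be a simple graph with $n\ge1$ vertices, complement $\bar G$ and adjacency matrix $A_G$, whose least eigenvalue is $\lambda_{min}(A_G)$. We write $N_G(v)$ for the set of neighbors of $v$ and put $N_G[v]=N_G(v)\cup\{v\}$. A vertex is *simplicial* if its neighbors are pairwise adjacent. A set of pairwise nonadjacent vertices is *stable*, and the largest size of such a set is the stability number $\alpha(G)$. For real $\tau>0$, a set $S$ is *$\tau$-dominating* if $|N_G(v)\cap S|\ge\tau$ for every $v\notin S$. The path and the cycle on $k$ vertices are $P_k$ and $C_k$, and the *claw* is $K_{1,3}$. A graph is *$(H_1,H_2)$-free* if neither $H_1$ nor $H_2$ occurs in it as an induced subgraph.

Let $\hat e$ be the all-ones vector, $\hat e_i$ the $i$-th unit vector and $I_n$ the identity matrix. For $\tau>0$ put
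$$M_\tau=I_n+\tfrac1\tau A_G,\qquad f_\tau(x)=2\hat e^Tx-x^TM_\tau x,$$
and consider the program
$$(P_G(\tau))\qquad \upsilon_G(\tau)=\max\{f_\tau(x):x\ge0\}.$$
When $\upsilon_G(\tau)=\alpha(G)$, an optimal solution is *spurious* unless it is the characteristic vector of a maximum stable set. A graph with at least one edge has *convex-QP stability number* if $\upsilon_G(\tau)=\alpha(G)$ for $\tau=-\lambda_{min}(A_G)$. Edgeless graphs satisfy the equality for every $\tau>0$ and need no test.

The case $\tau=1$ corresponds to (Motzkin and Straus, 1965), and the case $\tau=-\lambda_{min}(A_G)$ was introduced in (Luz, 1995). The whole family is studied in (Cardoso and Luz, 2001); see also the survey (Cardoso, 2018). Our main concern is the recognition theorem of Cardoso and Luz: *it can be decided in polynomial time whether a $(C_4,P_5)$-free or $(\text{claw},P_5)$-free graph has convex-QP stability number.*

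Their proof deletes vertices successively, guided by the optimal values of convex programs on induced subgraphs. When these values give no guidance, the optimality conditions show that every edge lies on a $C_4$ or in the middle of a $P_4$. A further deletion is then justified by a result of (Brandstädt and Lozin, 2001) for the first class, and by exchange arguments for the second. Another route is to compute a maximum stable set with one of the algorithms of (Lozin, 2000), (Brandstädt and Lozin, 2001) or (Lokshtanov et al, 2014), and to apply the criterion of (Luz, 1995). This moves the work into the correctness proof of the chosen algorithm.

The proof given here needs no deletion process, exchange argument or maximum stable set algorithm. It has two ingredients: Luz's criterion, which follows from one identity (theorem 2.3), and a direct description of the stable sets that can satisfy it (theorem 3.1).

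Section 2 treats the programs $(P_G(\tau))$ for arbitrary graphs. Section 3 proves the recognition theorem. Section 4, which is not needed for that proof, deals with nonconvex programs in the same two classes. Section 5 contains final comments.

## 2. Quadratic Programs and the Stability Number

If $x\ge0$ has support $X=\{i:x_i>0\}$, completing squares gives
$$f_\tau(x)=|X|-\sum_{i\in X}(1-x_i)^2-\frac1\tau x^TA_Gx. \tag{1}$$
Here $x^TA_Gx\ge0$, with equality exactly when $X$ is stable. In particular $f_\tau(x)\to-\infty$ as $\|x\|\to\infty$ with $x\ge0$, so $(P_G(\tau))$ has an optimal solution.

The first statement is theorem 2.2 of (Cardoso and Luz, 2001). Its proof condenses their comparison of two values of the parameter.

**THEOREM 2.1.** *For every graph $G$ and every $\tau>0$ the following hold.*

*2.1.1. $1\le\alpha(G)\le\upsilon_G(\tau)\le n$.*

*2.1.2. If $0<\sigma<\tau$, then $\upsilon_G(\sigma)\le\upsilon_G(\tau)$.*

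*2.1.3. If $\tau\ge-\lambda_{min}(A_G)$, then $(P_G(\tau))$ is a convex program.*

*2.1.4. These conditions are equivalent:*

- *a) $\upsilon_G(\sigma)=\upsilon_G(\tau)$ for some $\sigma\in\,]0,\tau[$;*
- *b) $\upsilon_G(\tau)=\alpha(G)$, and no $(P_G(\sigma))$ with $\sigma\in\,]0,\tau[$ has a spurious optimal solution;*
- *c) $\upsilon_G(\sigma)=\alpha(G)$ for all $\sigma\in\,]0,\tau]$.*

*2.1.5. $\upsilon_{G-U}(\tau)\le\upsilon_G(\tau)$ for every proper subset $U$ of $V(G)$.*

**Proof.** Identity (1) gives 2.1.1. In 2.1.3 the matrix $M_\tau$ is positive semidefinite, and in 2.1.5 deleting $U$ amounts to imposing $x_i=0$ on $U$. For $0<\sigma<\tau$ and any optimal solution $x$ of $(P_G(\sigma))$,
$$\upsilon_G(\tau)-\upsilon_G(\sigma)\ \ge\ f_\tau(x)-f_\sigma(x)=\Big(\frac1\sigma-\frac1\tau\Big)x^TA_Gx\ \ge\ 0.$$
This proves 2.1.2. If the left side vanishes, the support of $x$ is stable. Since $f_\sigma(x)\ge\alpha(G)$, identity (1) then forces $x$ to be the characteristic vector of a maximum stable set, and both optimal values equal $\alpha(G)$.

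Thus each of a) and b) gives $\upsilon_G(\tau)=\alpha(G)$, and hence c), by 2.1.1 and 2.1.2. Conversely, c) makes the left side vanish for every $\sigma\in\,]0,\tau[$, which gives a) and b). ■

The next statement contains theorem 2.3 of (Cardoso and Luz, 2001) and the Motzkin-Straus theorem. Its first part is an instance of the homogenization in (Bomze, 1998). The second uses the weight shifting of (Motzkin and Straus, 1965).

**THEOREM 2.2.** *For $\tau>0$ let $\nu_G(\tau)=\min\{z^TM_\tau z:\hat e^Tz=1,\ z\ge0\}$. Then $\upsilon_G(\tau)=1/\nu_G(\tau)$, and $z\mapsto z/\nu_G(\tau)$ is a bijection from the minimizers onto the optimal solutions of $(P_G(\tau))$. Moreover, $\upsilon_G(1)=\alpha(G)$.*

**Proof.** Write $x\ge0$ as $tz$, with $t\ge0$, $z\ge0$ and $\hat e^Tz=1$. With $q=z^TM_\tau z>0$,
$$f_\tau(tz)=\frac1q-q\Big(t-\frac1q\Big)^2.$$
This is largest exactly when $q=\nu_G(\tau)$ and $t=1/q$.

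If $ij$ is an edge inside the support of $x$, then $f_1$ is affine in the direction $d=\hat e_i-\hat e_j$, because $d^TM_1d=0$. So the whole weight of one end can be moved to the other without decreasing $f_1$. After finitely many moves the support is stable, and (1) gives $f_1(x)\le\alpha(G)$. Now apply 2.1.1. ■

Section 3 relies on the following criterion, due to Luz (1995) for $\tau=-\lambda_{min}(A_G)$. For the form stated here see (Cardoso and Luz, 2001) and theorem 3.2 of (Cardoso, 2018).

**THEOREM 2.3.** *Let $G$ be a graph and $\tau>0$.*

*a) If $\upsilon_G(\tau)=\alpha(G)$, then every maximum stable set is $\tau$-dominating.*

*b) If $\tau\ge-\lambda_{min}(A_G)$ and $S$ is a $\tau$-dominating stable set, then $\upsilon_G(\tau)=\alpha(G)=|S|$.*

**Proof.** Let $S$ be a stable set with characteristic vector $s$, and put $t_v=1-|N_G(v)\cap S|/\tau$ for $v\notin S$. Expanding $f_\tau$ about $s$ gives
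$$f_\tau(x)=|S|+2\sum_{v\notin S}t_vx_v-(x-s)^TM_\tau(x-s). \tag{2}$$
If some $t_v$ is positive, then $f_\tau(s+t_v\hat e_v)=|S|+t_v^2>|S|$, which proves a). In b), every $t_v\le0$ and $M_\tau$ is positive semidefinite, so (2) gives $\upsilon_G(\tau)\le|S|\le\alpha(G)\le\upsilon_G(\tau)$. ■

## 3. Recognition of $(C_4,P_5)$-free and $(\text{claw},P_5)$-free Graphs with Convex-QP Stability Number

Stable 2-dominating sets have been studied under the name of 2-dominating kernels (Włoch, 2012), and it is a familiar remark that they contain every simplicial vertex. In our two classes, the reverse inclusion holds with one exception.

**THEOREM 3.1.** *Let $G$ be a connected $(C_4,P_5)$-free or $(\text{claw},P_5)$-free graph, and let $S$ be a 2-dominating stable set. Then $S$ is the set of simplicial vertices of $G$, or $|S|=2$. If $G$ is $C_4$-free, the first alternative holds.*

**Proof.** Write $S_v=N_G(v)\cap S$. We first observe:

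$(*)$ *Two nonadjacent neighbors $u,v$ of a vertex $a\in S$ have a second common neighbor in $S$.*

Otherwise, any $b\in S_u\setminus\{a\}$ and $c\in S_v\setminus\{a\}$ give an induced path $b\,u\,a\,v\,c$.

A vertex outside $S$ has two nonadjacent neighbors, so it is not simplicial. Hence the first alternative holds unless some $a\in S$ has two nonadjacent neighbors $u,v$. In that case $(*)$ gives an induced cycle $a\,u\,b\,v$ with $b\in S$. This settles the $C_4$-free case.

In the remaining case $G$ is claw-free, so $|S_w|=2$ for all $w\notin S$. The set
$$W=\{a,b\}\cup\{w\notin S:S_w=\{a,b\}\}$$
therefore contains $u$ and $v$. Suppose that $w\in W$ has a neighbor $z\notin W$. Then $z\notin S$, because $S_w\subseteq\{a,b\}$, and so $z$ has a neighbor $c\in S\setminus\{a,b\}$.

- If $z$ is adjacent to $a$ or $b$, then $S_z$ meets $S_u=S_v$ in exactly one vertex. By $(*)$, $z$ is adjacent to $u$ and $v$. Thus $z$ is the center of a claw with leaves $u,v,c$.
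- Otherwise $w\notin\{a,b\}$, and $w$ is the center of a claw with leaves $a,b,z$.

So no edge leaves $W$. By connectedness $W=V(G)$, and $S=\{a,b\}$. ■

Call a vertex set of a component $H$ a *candidate* if it has at most two elements or is the set of all simplicial vertices of $H$. The recognition theorem now takes an explicit form.

**THEOREM 3.2.** *Let $G$ be a $(C_4,P_5)$-free or $(\text{claw},P_5)$-free graph with at least one edge, and let $\tau\ge-\lambda_{min}(A_G)$. Then $\upsilon_G(\tau)=\alpha(G)$ if and only if every component $H$ has a candidate that is stable and $\tau$-dominating in $H$.*

*Consequently, one can decide in polynomial time whether $G$ has convex-QP stability number and, if it does, find a maximum stable set.*

**Proof.** If such candidates exist, take one from each component and apply theorem 2.3 b) to their union. This also shows that the union is a maximum stable set.

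Conversely, let $\upsilon_G(\tau)=\alpha(G)$ and let $S$ be a maximum stable set. By theorem 2.3 a), $S\cap V(H)$ is $\tau$-dominating in each component $H$. If $\tau>1$, it is 2-dominating, and hence a candidate by theorem 3.1. If $\tau\le1$, then $A_G+I_n$ is positive semidefinite. This excludes an induced $P_3$, on which the weights $1,-1,1$ would give the quadratic form the value $-1$. So $H$ is complete and $S\cap V(H)$ is a single vertex, again a candidate.

For $\tau=-\lambda_{min}(A_G)$, being $\tau$-dominating depends only on $k=\lceil\tau\rceil$. This is the least $k\in\{1,\dots,n\}$ for which the integer matrix $A_G+kI_n$ is positive semidefinite, and symmetric Gaussian elimination finds it exactly in polynomial time. Listing and testing all candidates then takes $O(n^3)$ steps. ■

The pairs cannot be omitted from the list. The cycle $C_4$ is $(\text{claw},P_5)$-free and has convex-QP stability number, but it has no simplicial vertex.

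## 4. Nonconvex Programs in the Same Two Classes

Cardoso and Luz asked whether the converse of theorem 2.3 a) holds for $1<\tau<-\lambda_{min}(A_G)$. Theorem 3.1 yields a positive answer in our two classes. Only $\tau>1$ needs attention, since theorems 2.1 and 2.2 give $\upsilon_G(\tau)=\alpha(G)$ for every graph when $\tau\le1$. The last paragraph of the proof below adapts the arguments of their theorems 2.5 and 3.5.

**THEOREM 4.1.** *Let $G$ be $(C_4,P_5)$-free or $(\text{claw},P_5)$-free, and let $\tau>1$. These conditions are equivalent:*

- *a) $\upsilon_G(\tau)=\alpha(G)$;*
- *b) every maximum stable set is $\tau$-dominating;*
- *c) for each component $H$, either the simplicial vertices form a $\tau$-dominating stable set of $H$, or $\tau\le2$ and $\bar H$ has maximum degree exactly one.*

*In particular, for rational $\tau$, condition a) can be decided in polynomial time.*

**Proof.** Both $\upsilon_G(\tau)$ and $\alpha(G)$ are additive over components. In view of 2.1.1, each condition holds for $G$ exactly when it holds for all components, so we assume that $G$ is connected. Theorem 2.3 a) gives a) $\Rightarrow$ b).

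Assume b) and apply theorem 3.1 to a maximum stable set. Either the first alternative of c) holds or $\alpha(G)=2$. In the latter case $n\ge3$ by connectedness, so $\tau\le2$. Moreover, every nonadjacent pair is 2-dominating, so $\bar G$ has maximum degree one. This proves c).

Assume the second alternative of c). Then $A_G+2I_n=\hat e\hat e^T+(I_n-A_{\bar G})$ is positive semidefinite, and any nonadjacent pair is 2-dominating. Theorem 2.3 b) gives $\upsilon_G(2)=\alpha(G)$, and a) follows from 2.1.1 and 2.1.2.

Finally, assume the first alternative. Let $S$ be the set of simplicial vertices and let $x$ be optimal for $(P_G(\tau))$. Varying one coordinate shows that $(M_\tau x)_i\ge1$ for all $i$, with equality when $x_i>0$. Hence $\upsilon_G(\tau)=\hat e^Tx$. Suppose that $(M_\tau x)_a>1$ for some $a\in S$. Then $x_a=0$ and $a$ has a neighbor $u$ with $x_u>0$. Since $N_G[a]\subseteq N_G[u]$,
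$$\tau(M_\tau x)_a=\sum_{i\in N_G[a]}x_i\le\sum_{i\in N_G[u]}x_i\le\tau(M_\tau x)_u=\tau,$$
a contradiction. Therefore
$$\alpha(G)\ge|S|=\sum_{a\in S}(M_\tau x)_a=\sum_{a\in S}x_a+\sum_{v\notin S}\frac{|N_G(v)\cap S|}{\tau}\,x_v\ge\hat e^Tx=\upsilon_G(\tau),$$
and a) follows from 2.1.1. ■

For arbitrary graphs, and even for $P_5$-free graphs, b) does not imply a). Take two disjoint copies of $K_4$, and join all eight vertices to each vertex of a stable set $S$ of size three. The resulting graph $G$ is $P_5$-free, because $\bar P_5$ is connected and an induced $P_5$ would have to lie on one side of the join. Its only maximum stable set is $S$, which is 3-dominating. It contains an induced $K_{2,3}$, so $-\lambda_{min}(A_G)\ge\sqrt6>2$. Yet the vector equal to $0$ on $S$ and $2/5$ elsewhere gives $\upsilon_G(2)\ge16/5>3$.

## 5. Conclusions and Open Problems

The recognition theorem for $(C_4,P_5)$-free and $(\text{claw},P_5)$-free graphs follows from identity (2) and theorem 3.1, whose proof exhibits one path, one cycle and two claws. The same structural fact determines, within these classes, all values of $\tau$ for which $\upsilon_G(\tau)=\alpha(G)$.

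We have not treated the separate procedure of Cardoso and Luz for general claw-free graphs, which may stop without a decision. We do not know whether conditions a) and b) of theorem 4.1 are equivalent for all claw-free graphs. It would also be interesting to have a description as explicit as theorem 3.2 for all $P_5$-free graphs.

## References

Bomze, I. M. On standard quadratic optimization problems. *Journal of Global Optimization*, 13 (1998):369–387.

Brandstädt, A. and V. V. Lozin. A note on α-redundant vertices in graphs. *Discrete Applied Mathematics*, 108 (2001):301–308.

Cardoso, D. M. A survey on graphs with convex quadratic stability number. arXiv:1811.05516, (2018).

Cardoso, D. M. and C. J. Luz. Extensions of the Motzkin-Straus result on the stability number of graphs. Preprint, Universidade de Aveiro, (2001).

Lokshtanov, D., M. Vatshelle and Y. Villanger. Independent set in $P_5$-free graphs in polynomial time. *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms*, (2014):570–581.

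Lozin, V. V. Stability in $P_5$- and banner-free graphs. *European Journal of Operational Research*, 125 (2000):292–297.

Luz, C. J. An upper bound on the independence number of a graph computable in polynomial time. *Operations Research Letters*, 18 (1995):139–145.

Motzkin, T. S. and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17 (1965):533–540.

Włoch, A. On 2-dominating kernels in graphs. *Australasian Journal of Combinatorics*, 53 (2012):273–284.
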